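# How Many Random Bits Make a Mixture of Message-Passing GFlowNets Universal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features make message-passing GFlowNets universal over graphs, but the known argument relies on unique identifiers, which cost about $2\log n$ bits per node. We determine how far this cost can be lowered. Our setting is edge-by-edge generation of labelled $n$-node graphs from the empty graph, with relabelling-invariant targets, independent uniform features, 1-WL policies with global readout and unrestricted capacity, and a small fixed total variation error.

Suppose first that the mixing posterior is collapsed onto the prior, as in existing work. Matching the trajectory law prescribed by the uniform backward policy then takes $\frac23\log n+O(1)$ bits per node. Among backward policies that ignore the features, the optimum is $\frac13\log n+O(\log\log n)$, attained by a minimum-degree rule. Even if only the terminal graph is assessed, a collapsed mixture needs $\Omega(\log n)$ bits. In contrast, a mixture whose components may have different marginals is universal with $O(\log\log n)$ bits per node.

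## 1 Introduction

Consider the task of drawing a graph on $n$ nodes from a prescribed distribution. A GFlowNet (Bengio et al., 2021) does so by adding one edge at a time, usually under the control of a message-passing graph neural network (GNN). Such a network sees no more than the 1-dimensional Weisfeiler–Leman (1-WL) test, which puts some targets out of its reach (Silva et al., 2025).

Da Silva, Souza and Lahlou (2026) remove this obstacle with a mixture of samplers indexed by random node features $\gamma$. Their Proposition C.5 derives universality from the theorem of Abboud et al. (2021), whose proof makes all features distinct. By the birthday bound, distinct independent features require $2\log n-O(1)$ bits per node. The authors leave the choice of feature distribution for future research.

Their construction makes two design choices. It fixes the backward policy in advance. It also *collapses* the mixing posterior, $q_M(\gamma\mid x)=p_M(\gamma)$, so that every component must reproduce the whole target. We show that these choices govern how much randomness is needed. The table refers to the model of Section 2.

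| Posterior | Backward policy | Error measured on | Bits per node |
|---|---|---|---|
| collapsed | uniform | trajectories | $\frac23\log n+O(1)$ |
| collapsed | best feature-blind | trajectories | $\frac13\log n+O(\log\log n)$ |
| collapsed | unrestricted | labelled terminal graphs | $\Theta(\log n)$ |
| unrestricted | unrestricted | labelled terminal graphs | $O(\log\log n)$ |

Generation differs from graph classification in two ways. A sampler must act correctly at up to $\binom n2$ successive states, choosing a *pair* of nodes from node embeddings alone. On the other hand, it can avoid difficult states by changing the order of construction, and a lower bound must account for this. Our contributions are the following.

1. We find the threshold for the uniform backward policy up to an additive constant (Proposition 3.2).
2. We show that a minimum-degree backward policy halves the leading term, and that no feature-blind policy improves it further (Proposition 3.4).
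3. We prove that collapsed mixtures need $\Omega(\log n)$ bits per node under every order of construction (Proposition 4.1).
4. We construct uncollapsed mixtures that need exponentially fewer bits, with the same prior and policy class (Proposition 4.2).

## 2 Preliminaries

**Definitions.** Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. A *state* is a simple graph on $[n]$, and the initial state has no edges. An *action* adds a missing edge or stops. A *target* $\pi$ is a distribution over graphs on $[n]$ that is invariant under relabelling. Given a budget of $b$ bits per node, we set $q=2^b$ and let the prior $p_M$ be uniform on $[q]^n$.

**Colour refinement.** A partition of the nodes into *cells* is *equitable* if any two nodes of one cell, called *cellmates*, have equally many neighbours in each cell. The *stable partition* of a coloured graph is the coarsest equitable partition refining its colouring. It is computed by 1-WL. Nodes of two coloured graphs have the same *stable colour* if they are cellmates in the stable partition of the disjoint union. The *type* of $(s,\gamma)$ is its multiset of stable colours.

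**Definition 2.1 (1-WL policy).** The *signature* of the action that adds $uv$ is the unordered pair of stable colours of $u$ and $v$. Stopping has a signature of its own. A forward policy is a *1-WL policy* if the probability of an action depends only on its signature and on the type of $(s,\gamma)$.

This class contains the policies of da Silva, Souza and Lahlou, whose edge logits have the form $\sigma(h_u+h_v)$. Our lower bounds therefore hold for these networks at any size. Conversely, for fixed $n$ and $q$, a large enough GNN with global readout can encode both the stable colour and the type (Xu et al., 2019; Morris et al., 2019), and so approximate any 1-WL policy. Our upper bounds assume this capacity.

**Universality.** Let $P_F^{(\gamma)}$ be the trajectory law of the component $\gamma$, and $m_F^{(\gamma)}$ the law of its terminal graph. A backward policy $p_B$ is *feature-blind* if it does not depend on $\gamma$. We write $\pi\otimes p_B$ for the trajectory law obtained by drawing $x\sim\pi$ and dismantling it with $p_B$.

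**Definition 2.2 (Bit budgets).** Fix $\epsilon\in(0,1/20]$. Each quantity below is the least $b$ for which every target admits a 1-WL policy satisfying the stated inequality.

$$
\begin{aligned}
b(n;p_B):&\quad \mathbb E_\gamma\,\mathrm{TV}\big(P_F^{(\gamma)},\,\pi\otimes p_B\big)\le\epsilon,\\
b_{\rm col}(n):&\quad \mathbb E_\gamma\,\mathrm{TV}\big(m_F^{(\gamma)},\,\pi\big)\le\epsilon,\\
b_{\rm mix}(n):&\quad \mathrm{TV}\big(\mathbb E_\gamma\, m_F^{(\gamma)},\,\pi\big)\le\epsilon .
\end{aligned}
$$

The first is approximate mixed trajectory balance with a collapsed posterior and a feature-blind $p_B$. The second is the conclusion of Proposition C.5, with accuracy and confidence merged into one number. The third only asks that the mixture be correct. Thus $b_{\rm mix}(n)\le b_{\rm col}(n)\le b(n;p_B)$.

The first two errors equal total variation distances between joint laws that include $\gamma$. Extra bits never hurt, since a policy can ignore them. Implicit constants depend only on $\epsilon$.

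## 3 Collapsed Mixtures with Feature-Blind Backward Policies

**The uniform backward policy.** Let $p_U$ delete a uniformly random edge. It leaves many parts of the graph unfinished at once, and these can be confused with each other.

**Example 3.1 (Disjoint triangles).** Halfway through building $n/3$ disjoint triangles, $\Theta(n)$ components are paths on three nodes. If $q^3\ll n^2$, two of them probably carry the same features. A 1-WL policy then cannot tell closing one path from joining the two.

No target is harder than this one, up to a constant factor in $q$.

**Proposition 3.2 (Threshold for the uniform policy).** $b(n;p_U)=\frac23\log n+O(1)$.

**A better backward policy.** We can avoid this confusion by working at one node at a time. The 1-WL test can locate that node if it has the smallest degree.

**Definition 3.3 (Peeling).** The policy $p_{\rm peel}$ deletes an edge chosen uniformly among those having an endpoint of minimum positive degree.

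**Proposition 3.4 (Peeling is optimal to leading order).** Every feature-blind $p_B$ satisfies $b(n;p_B)\ge\frac13\log n-O(1)$, and one target witnesses this for all $p_B$. Moreover,
$$b(n;p_{\rm peel})\le\tfrac13\log n+O(\log\log n).$$

For the upper bound we split each feature into two parts. The first has $O(\log\log n)$ bits. It confines every harmful ambiguity along the whole trajectory to $n$ lists of polylogarithmic size. The second part resolves these ambiguities unless some list has three repetitions, which gives the exponent $1/3$.

## 4 Uncollapsing the Mixture

We now let the order of construction depend on the features, and assess only the terminal graph. While the posterior remains collapsed, this saves at most a constant factor.

**Proposition 4.1 (Collapsed mixtures need logarithmically many bits).** $b_{\rm col}(n)\ge\frac1{545}\log n-O(1)$. Hence $b_{\rm col}(n)=\Theta(\log n)$.

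The target consists of copies of a 546-node graph derived from a non-Desarguesian projective plane. On a monochromatic copy, every possible last edge has the same signature as an incorrect edge. When $q^{545}\ll n$, a collapsed mixture must produce many such copies, because its output is nearly independent of $\gamma$.

A general mixture can instead use the features to decide which node plays which role.

**Proposition 4.2 (General mixtures need exponentially fewer bits).** $b_{\rm mix}(n)=O(\log\log n)$. With this budget the error tends to zero as $n\to\infty$, uniformly over targets.

## 5 Conclusions

We asked how much randomness the universality of message-passing GFlowNets requires. Among feature-blind backward policies, the choice of policy changes the leading constant. Freeing the mixing posterior changes the order of growth, so a collapsed posterior has a provable cost in expressivity.

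These results concern representation and say nothing about training or network size. They are also asymptotic: our unoptimized palettes have sizes $O(n^{1/3}\log^{18}n)$ in Proposition 3.4 and $O(\log^{70}n)$ in Proposition 4.2. We have not determined the leading constant of $b_{\rm col}$, or whether $b_{\rm mix}$ is bounded.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
- V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 2017.
- E. Bengio et al. Flow network based generative models for non-iterative diverse candidate generation. NeurIPS, 2021.
- Y. Bengio et al. GFlowNet foundations. *JMLR*, 2023.
- T. da Silva, A. Souza, S. Lahlou. Learning a mixture of GFlowNets. arXiv:2610.07562, 2026.
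- T. da Silva, E. Whitammer, S. Lahlou. Path-dependent discrete amortized inference. arXiv:2608.08644, 2026.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- T. Gritsaev et al. On the generation order in GFlowNets. arXiv:2610.41648, 2026.
- D. Hughes, F. Piper. *Projective Planes*. Springer, 1973.
- S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. MFCS, 2015.
- D. Knuth. Finite semifields and projective planes. *J. Algebra*, 1965.
- D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.
- C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
- R. Nerem et al. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
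- T. Silva et al. When do GFlowNets learn the right distribution? ICLR, 2025.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- O. Younis et al. Mixture of GFlowNets. arXiv:2610.17007, 2026.
- L. Zhao, X. Ding, L. Akoglu. Pard: Permutation-invariant autoregressive diffusion for graph generation. arXiv:2402.03687, 2024.

## A Colour Refinement: Background & Tools

**Blocks.** Fix an equitable partition $P$ of a graph $H$. Two distinct cells are *linked* if the bipartite graph between them is neither empty nor complete. Singleton cells are never linked. A *block* is the union of the cells in one connected component of the link relation.

Let $\Delta(u,u')$ be the set of nodes outside $\{u,u'\}$ adjacent to exactly one of $u,u'$. Its two *sides* consist of the neighbours of $u$ and of $u'$, respectively.

The *disparity graph* of $(H,P)$ is obtained by complementing the edges between two cells, or inside one cell, whenever more than half of the possible edges are present (Anastos et al., 2024).

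The following facts are immediate from the definitions.

- **(E1)** A partition stays equitable if we delete a cell from the graph, or split all cells outside one block into singletons. If one equitable partition refines another, each of its blocks lies in a block of the other.
- **(E2)** For cellmates $u,u'$, the set $\Delta(u,u')$ lies in their block, and its two sides meet every cell equally often.
- **(E3)** A refinement of $P$ is equitable for $H$ if and only if it is equitable for the disparity graph. Its links, and the sets $\Delta$ of its cellmates, are the same in both graphs.
- **(E4)** In the disparity graph, no node is adjacent to more than half of a cell of $P$. Each component lies in one block of $P$ and meets all cells of that block.

If two disjoint sets of equal size at least $j$ are coloured independently and uniformly from $[q]$, then
$$\Pr[\text{their colour multisets agree}]\le j!/q^j.\tag{1}$$
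This follows by conditioning on all colours except those of $j$ nodes in the first set.

The *parameters* of an equitable partition are its cell sizes and cell-to-cell degrees.

**Lemma A.1 (Nearly twin cells).** Suppose $|\Delta(u,u')|\le2$ for all cellmates of an equitable partition of $H$. Then every graph with an equitable partition of the same parameters is isomorphic to $H$ by a cell-preserving map. The cell-preserving automorphisms of $H$ are transitive on each cell, and on the non-edges with endpoints in any two given, possibly equal, cells.

*Proof.* Let $U,W$ be linked. The neighbourhoods in $W$ of the nodes of $U$ are $d$-sets that pairwise differ by at most one exchange. Such a family has $d-1$ common elements or lies within $d+1$ elements. No node of $W$ is adjacent to all or none of $U$, so $d\in\{1,|W|-1\}$. After complementing between $U$ and $W$ if necessary, $d=1$.

Likewise, the degree $d'$ from $W$ to $U$ is $1$ or $|U|-1$. Since $|U|=d'|W|\ge2d'$, we get $d'=1$. The link is therefore a perfect matching or its bipartite complement. It contributes two nodes to $\Delta(u,u')$ for every pair in $U$. So $U$ has no other link and is a clique or an independent set. The same holds for $W$.

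An unlinked cell of size $m\ge2$ induces a $d$-regular graph, with $d\le(m-1)/2$ up to complementation. Summing $|\Delta|$ over its pairs gives $md(m-1-d)\le m(m-1)$. Hence $d\le1$, or $d=2$ and $m=5$.

Every block is thus a pair of cells as above, or one cell inducing an empty graph, a perfect matching, a 5-cycle, or a complement of these. Each is determined by its parameters and has the claimed transitivity. Cells in different blocks are joined completely or not at all, so isomorphisms of blocks can be combined freely. ∎

**From arbitrary policies to 1-WL policies.** A *move* is a triple $(\gamma,s,a)$, where $a$ is an action at $s$. A relabelling-closed set $\mathcal C$ of moves is *readable* if it has the following property. Let $(\gamma,s,a)\in\mathcal C$, let $(s',\gamma')$ have the same type and occur in some move of $\mathcal C$, and let $a'$ be an action at $s'$ with the signature of $a$. Then some relabelling maps $(\gamma,s,a)$ to $(\gamma',s',a')$.

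**Lemma A.2 (Simulation).** Let $\mathcal C$ be readable, and let $p^\star$ be a relabelling-equivariant Markov forward policy. There is a 1-WL policy such that, for every $\gamma$, the total variation distance between the two trajectory laws is at most the probability that $p^\star$ makes a move outside $\mathcal C$.

*Proof.* For each type occurring in $\mathcal C$, choose a representative occurring in $\mathcal C$ and average $p^\star$ there over the actions of each signature. The type determines how many actions have each signature, so this defines a distribution at every state of that type. At other types, act uniformly. By readability and equivariance, this policy agrees with $p^\star$ on $\mathcal C$. Trajectories that stay in $\mathcal C$ thus have equal probability under both policies. ∎

## B Peeling Trajectories

We write $\gamma=(\alpha,\beta)$ with $\alpha\in[q_1]^n$ and $\beta\in[q_2]^n$. Set
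$$\ell=\lceil\log n\rceil,\qquad K=8\ell,\qquad N=(2K+7)\ell,\qquad L=5N^2,$$
and let $q_1$ be the least power of two with $q_1\ge32N^5$. For a graph $H$ on a subset of $[n]$, let $\chi(H)$ be the stable partition of $(H,\alpha)$, and $D(H)$ its disparity graph. Neither depends on $\beta$.

### B.1 Small components

**Lemma B.1.** For fixed $H$ and uniform $\alpha$, every component of $D(H)$ has at most $N$ nodes with probability at least $1-n^{-2}$.

*Proof.* By (E2) and (1) with $j=4\ell$, all cellmates satisfy $|\Delta|\le K$ except with probability $\binom n2n^{-4}$. Assume this event, and write $D=D(H)$.

Suppose $w$ has $d>0$ neighbours in $D$. By (E4) and averaging, some cellmate $w'$ is non-adjacent to at least $d/2$ of them, one of which may be $w'$ itself. Hence $d\le2K+2$.

Let $C$ be a component with more than $N$ nodes, and let $U$ be a smallest cell of its block. Choose $X\subseteq U$ that meets $C$ and has size $\min(|U|,2K+3)\ge2$. Let $W$ be the smallest superset of $X$ containing $\Delta(a,a')$ for all cellmates $a,a'\in W$. We claim that $C\subseteq W$.

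Call a cell $A$ of the block *rich* if $|A\cap W|/|A|\ge|X|/|U|$. A rich cell lies in $W$ or has at least $2K+3$ nodes in $W$. Suppose $A$ is rich and $a\in A\cap W$ has a $D$-neighbour $w\notin W$. By (E4) or the degree bound, some $a'\in A\cap W$ is not a $D$-neighbour of $w$. Then $w\in\Delta(a,a')\subseteq W$, a contradiction. So $W$ contains all $D$-neighbours of $A\cap W$.

In a nonempty biregular bipartite graph, a $\theta$-fraction of one side has at least a $\theta$-fraction of the other side as neighbours. Richness therefore spreads from $U$ to every cell of the block, and the claim follows.

Now build $W$ from $X$ by adding one set $\Delta(a,a')$ at a time, each contributing a new node, and halt once the size exceeds $N$. The resulting set has size $m\in(N,2N]$. By (E2), each $\alpha$-colour on it appears at least twice.

This set belongs to a family of at most $n^{2K+3}N^{2N}$ candidates that does not depend on $\alpha$. Indeed, it is specified by $X$ and by at most $N$ pairs, each chosen among at most $N$ nodes already found. For a fixed candidate, at least $m/2$ nodes must repeat an earlier colour. This has probability at most
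$$2^m(m/q_1)^{m/2}\le(4N^4)^{-N/2}=2^{-N}N^{-2N}.$$
The union bound gives $n^{2K+3}2^{-N}\le n^{-4}$. Adding the two failure probabilities proves the lemma. ∎

### B.2 One list per node

The *core* of a state is obtained by discarding its isolated nodes. If the core has a unique node of minimum degree, the *base* is the core without that node. Otherwise the base is the core.

Fix a trajectory $\tau$ produced by peeling a graph $x$. Number the nodes $n,n-1,\dots,1$ in the order in which peeling isolates them, with initially isolated nodes first and ties broken arbitrarily. Let $G_t$ be the subgraph of $x$ induced on $[t]$.

**Lemma B.2.** Every base along $\tau$ is some $G_t$, or a graph $G_t^-=G_t-tu_t$ whose only nodes of minimum degree are $t$ and $u_t$. At most one $G_t^-$ occurs for each $t$.

*Proof.* Suppose the core is $G_t$, with minimum degree $d$. If $d=1$, the next core is $G_{t-1}$ or $G_{t-2}$.

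If $d\ge2$, the first deletion leaves one or two nodes of degree $d-1$. If there are two, they are the endpoints of the deleted edge, so the second deletion lowers exactly one of them. In either case one node is now strictly below all others. It remains so until it is isolated, because the others keep degree at least $d-1$. This node is $t$, and the core then becomes $G_{t-1}$.

Throughout this phase, a unique node of minimum degree can only be $t$, in which case the base is $G_{t-1}$. ∎

A *knot* is an equitable partition with exactly one block of more than one node. That block is its *support*. Its *excess* is the number of nodes in the support minus the number of cells in the support. Every cell in the support has at least two nodes.

Call $\alpha$ *good* for $\tau$ if all $D(G_t)$ and $D(G_t^-)$ have components of size at most $N$. By Lemma B.1, a uniform $\alpha$ is good with probability at least $1-2/n$.

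**Lemma B.3 (Lists).** If $\alpha$ is good, there are sets $F(v)$ with $v\in F(v)\subseteq[v]$ and $|F(v)|\le L$ that have the following property. Let $H$ be a base along $\tau$. If a knot of $H$ refines $\alpha$ and its support $B$ lies in one component of $D(H)$, then $B\subseteq F(\max B)$.

*Proof.* We start with an observation about any of the graphs $H'=G_t$ or $G_t^-$. Every node has fewer than $N$ neighbours in $D(H')$, which implies:

> **(R)** Let $U$ lie in a cell of $\chi(H')$, with $|U|>2N$. For $u\in U$ and $w\ne u$, the pair $uw$ is an edge of $D(H')$ exactly when most nodes of $U\setminus\{w\}$ disagree with $u$ about adjacency to $w$ in $H'$.

For $v\le t$, let $Q_{v,t}$ be the coarsest equitable partition of $G_t$ that refines $\alpha$ and has $v+1,\dots,t$ as singletons. Let $B_{v,t}\subseteq[v]$ be its block containing $v$. By (E1), $B_{v,t+1}\subseteq B_{v,t}$. Define $F(v)$ as the union of:

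- the largest $B_{v,t}$ with at most $3N^2$ nodes, if there is one;
- the component $C_v$ of $v$ in $D(G_v)$;
- the component of $v$ in $D(G_v^-)$, if $G_v^-$ occurs.

Then $|F(v)|\le L$. Take a knot as in the statement, with $H=G_t$ or $H=G_t^-$. Let $v=\max B$, and let $C$ be the component of $D(H)$ containing $B$. If $v=t$, then $C\subseteq F(v)$. Assume from now on that $v<t$.

The node $t$ is a singleton of the knot. If $H=G_t^-$, then so is $u_t$, because only $t$ shares its degree. In both cases the knot is equitable for $G_t$. It therefore refines $Q_{v,t}$, and $B\subseteq B_{v,t}$. If $|B_{v,t}|\le3N^2$ we are done, so suppose otherwise.

By (E3), every node of $B_{v,t}$ is connected in $D(G_t)$ to every $Q_{v,t}$-cell $U\subseteq B_{v,t}$. Thus $|B_{v,t}|\le N|U|$, and each such cell has more than $3N$ nodes. Each lies in a cell of $\chi(G_t)$ and, by (E1), in a cell of $\chi(G_v)$. A node outside $B_{v,t}$ is adjacent to all or none of $U$. So (R) shows that $D(G_t)$ and $D(G_v)$ agree inside $B_{v,t}$ and have no edges leaving it. The component of $v$ in $D(G_t)$ is therefore $C_v$. This settles the case $H=G_t$.

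For $H=G_t^-$, let $C^*$ be the component of $u_t$ in $D(G_t)$. Refine $Q_{v,t}$ by making every node of $C^*$ a singleton. The result is equitable for $D(G_t)$, hence for $G_t$. It is also equitable for $H$, since $t$ and $u_t$ are singletons. It therefore refines $\chi(H)$.

Its cells in $Y=B_{v,t}\setminus C^*$ have more than $2N$ nodes, and $t,u_t\notin Y$. By (R), $D(H)$ and $D(G_t)$ have the same edges incident to $Y$. Moreover, $Y$ is a union of components of $D(G_t)$. If $B$ meets $Y$, it follows that $C$ is a component of $D(G_t)$, so $C=C_v$. Otherwise $v\in B\subseteq C^*$, so $C^*=C_v$. Either way, $B\subseteq F(v)$. ∎

A base $H$ is *tame* if every knot that refines $\gamma$ and is supported in one component of $D(H)$ has excess at most 2. Call $\beta$ *safe* if, for each $v$,
$$\beta(v)\text{ occurs only once on }F(v)\qquad\text{or}\qquad|F(v)|-|\beta(F(v))|\le2 .$$

**Corollary B.4.** If $\alpha$ is good and $\beta$ is safe, every base along $\tau$ is tame.

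*Proof.* A knot as in the definition has support $B\subseteq F(v)$, where $v=\max B$. Since $v$ has a cellmate, the first alternative fails. The excess is then at most $|B|-|\beta(B)|\le|F(v)|-|\beta(F(v))|\le2$. ∎

### B.3 Reading tame states

Let $\mathcal C_{\rm peel}$ consist of the moves $(\gamma,s,a)$ in which the base of $s$ is tame, and $a$ either stops or adds an edge having an endpoint of minimum positive degree in $s+a$.

**Lemma B.5.** $\mathcal C_{\rm peel}$ is readable.

*Proof.* Let $(s,\gamma)$ and $(s',\gamma')$ have the same type and tame bases $H,H'$. Let $\omega$ be their stable colouring. We first show that any node of $s$ can be mapped to any node of $s'$ of the same stable colour by an $\omega$-preserving isomorphism.

Stable colours determine degrees, so $H$ and $H'$ consist of the same $\omega$-classes, with equal sizes. On $H\sqcup H'$, the partition $\omega$ is equitable and refines the stable partition for the first feature coordinate. Hence the same pairs of cells are complemented in forming $D(H)$ and $D(H')$. It follows that $\omega$ is equitable on $D(H)\sqcup D(H')$.

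Let $C$ be a component of this union. The restriction of $\omega$ to $C$, extended by singletons, is an equitable partition of the corresponding base by (E3). By (E1) and tameness, each of its blocks has excess at most 2. Its cells therefore have at most three nodes, and its blocks at most four. By (E2), Lemma A.1 applies to $C$.

Now let two components $C,C'$ share a colour. By connectivity they have the same colours. Counting edges between classes gives a constant $\lambda$ with $|C\cap U|=\lambda|C'\cap U|$ for every $\omega$-class $U$.

Suppose $\lambda>1$. Then all cells of $C$ have two or three nodes. Degrees are the same as in $C'$, so no cell of $C$ is a clique and no two are completely joined. The cells are thus independent sets, and any two joined by an edge are linked. So $C$ is a single block of excess at most 2. It is then an independent set of two or three nodes, or a perfect matching on four nodes. This contradicts connectivity. By symmetry, $\lambda=1$.

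Lemma A.1 now gives an $\omega$-preserving isomorphism $C\to C'$ taking any chosen node to any node of the same colour. Class sizes agree in $H$ and $H'$, so each kind of component occurs equally often in both. We obtain an $\omega$-preserving isomorphism $D(H)\to D(H')$, which is also an isomorphism $H\to H'$. The remaining nodes are isolated or form a singleton class, so every $\omega$-preserving extension is an isomorphism $s\to s'$. This proves the first claim.

It remains to take $s'=s$, an edge $a=vu$ with $v$ of minimum positive degree $d$ in $s+a$, and a non-edge $a'$ of the same signature.

- If $d\ge2$, only $v$ and possibly $u$ have degree $d-1$ in $s$. If both do, then $a'=a$. Otherwise $a'=vu'$, and an automorphism taking $u$ to $u'$ fixes $v$.
- If $d=1$, then $v$ is isolated in $s$. Write $a'=v'u'$ with corresponding stable colours. Map $u$ to $u'$ by an automorphism, and then, if necessary, transpose the image of $v$ with $v'$. Both are isolated, have the same feature, and differ from $u'$. ∎

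## C Proofs

For a relabelling-equivariant feature-blind $p_B$, the law $\pi\otimes p_B$ is the time reversal of a Markov chain. It is therefore generated by an equivariant Markov forward policy, to which Lemma A.2 applies. Throughout, $n$ is large.

### C.1 Proof of Proposition 3.2

Under $\pi\otimes p_U$, we may give the edges of $x$ independent uniform arrival times in $[0,1]$.

**Upper bound.** Let $\mathcal C$ contain all moves from coloured states whose stable cellmates satisfy $|\Delta|\le2$. It is readable by Lemma A.1. By (E2), leaving $\mathcal C$ requires two nodes $u,u'$ with equal features such that the sides of $\Delta(u,u')$ have the same colour multiset and size at least 2.

Fix $x,u,u'$. Let $\rho$ be the number of other nodes adjacent in $x$ to $u$ or $u'$. The sides start empty and change only when one of at most $2\rho$ edges arrives. Let $T$ count the arrivals among these after which $|\Delta|\le6$.

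If $\rho\le1$, then $T\le2$. Otherwise, condition on one such edge arriving at time $\theta$. Each of the other $\rho-1$ nodes lies in $\Delta$ independently, with probability $\theta$ or $2\theta(1-\theta)$. Both are at least $\min(\theta,1-\theta)$. Markov's inequality for $2^{-|\Delta|}$ gives
$$\mathbb E\,T\le2\rho\int_0^1 64\,e^{-(\rho-1)\min(\theta,1-\theta)/2}\,d\theta\le\frac{512\rho}{\rho-1}\le1024 .$$

The features are independent of the trajectory. Apply (1) with $j=2$ when the sides have size 2 or 3, and with $j=4$ when they are larger. The probability of leaving $\mathcal C$ is at most
$$\binom n2\frac1q\Big(1024\cdot\frac2{q^2}+2n\cdot\frac{24}{q^4}\Big)\le\frac{1024n^2}{q^3}+\frac{24n^3}{q^5}.$$
This is below $\epsilon$ for some $q=O(n^{2/3})$, and Lemma A.2 completes the argument.

**Lower bound.** We may assume $q\ge16$. Let $\pi$ be uniform over graphs made of $m=\lfloor n/3\rfloor$ disjoint triangles and at most two isolated nodes.

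A *wedge* is a component that is a three-node path with distinct features. Its *pattern* consists of its middle feature and the set $\{c,c'\}$ of its end features. When a pattern is shared by $k\ge2$ wedges, call the $k^2$ moves joining one of their $c$-ends to one of their $c'$-ends *ambiguous*. These moves share a signature, and only $k$ of them close a triangle.

Let $A$ be the event that an ambiguous move occurs and the first one closes a triangle. Every 1-WL policy gives $A$ probability at most $1/2$.

Under $\pi\otimes p_U$, every ambiguous move closes a triangle. So $A$ holds whenever two wedges of the same pattern coexist. At time $1/2$, each triangle is independently a wedge with probability $\frac38(1-\frac1q)(1-\frac2q)>0.3$. Its pattern is uniform among fewer than $q^3$ possibilities. With probability $1-o(1)$ there are at least $m/4$ wedges, and the birthday bound gives
$$\Pr[A]\ge1-e^{-\Omega(n^2/q^3)}-o(1).$$
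If $q$ is below a small constant times $n^{2/3}$, the error is therefore at least $1/4$. ∎

### C.2 Proof of Proposition 3.4

**Upper bound.** Draw $\tau\sim\pi\otimes p_{\rm peel}$ independently of $\gamma$. With probability at least $1-2/n$, $\alpha$ is good. The lists do not depend on $\beta$. A given list has three nodes that repeat an earlier $\beta$-value with probability at most $\binom L3(L/q_2)^3$.

By Corollary B.4, the trajectory leaves $\mathcal C_{\rm peel}$ with probability at most $2/n+nL^6/q_2^3$. This is below $\epsilon$ for some $q_2=O(n^{1/3}L^2)$. Lemmas B.5 and A.2 give the bound, since $q_1$ and $L$ are polylogarithmic.

**Lower bound.** Form $m=\lfloor n/6\rfloor$ groups of six nodes, leaving the rest isolated. Independently and with equal probabilities, put on each group the hexagon $123456$ or the two triangles $123$ and $456$. Let $J$ be the number of hexagons. If $J$ is odd, delete a uniformly random edge. A uniform relabelling of the result defines $\pi$.

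For any feature-blind $p_B$, a trajectory from $\pi\otimes p_B$ visits exactly one state $s$ with $6m-1$ edges. This state is independent of $\gamma$ and determines $J$. The trajectory stops there exactly when $J$ is odd. Let $g(s,\gamma)$ be the stopping probability of a 1-WL policy with error at most $\epsilon$, and set
$$e_0=\mathbb E[g;\,J\text{ even}],\qquad e_1=\mathbb E[1-g;\,J\text{ odd}].$$

Consider the hybrid law that draws $(\gamma,s)$ as above and then decides whether to stop using $g$. Its distance from the correct law of $(\gamma,s,\text{decision})$ is $e_0+e_1$. By data processing, both laws are within $\epsilon$ of the law generated by the policy. Hence $e_0+e_1\le2\epsilon\le1/10$.

Let $\mathbb E'$ refer to the experiment that obtains $s$ by deleting a uniformly random edge for both parities of $J$. It agrees with $\mathbb E$ when $J$ is odd. The damaged group is uniform and independent of the choices made in the groups.

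Call a group *periodic* if its nodes $i$ and $i+3$ have equal features for $i=1,2,3$. This has probability $q^{-3}$. On an undamaged periodic group, exchanging the hexagon and the two triangles preserves all stable colours. Doing so on the first such group is a measure-preserving involution that changes the parity of $J$. Consequently,
$$\mathbb E'[1-g;\,J\text{ even}]\le e_1+\eta,\qquad\text{where }\eta=(1-q^{-3})^{m-1}.$$

Given $J$, there are at most two possible isomorphism classes for $s$, and $\mathbb E_\gamma\, g$ depends only on the class. With probability $1-o(1)$ we have $m/3\le J\le2m/3$, and uniform deletion then gives each class probability at least $1/3$. Therefore
$$\tfrac12-e_0=\mathbb E[1-g;\,J\text{ even}]\le3(e_1+\eta)+o(1).$$
It follows that $\eta\ge\frac16-\frac1{10}-o(1)$, which forces $q^3=\Omega(n)$. ∎

### C.3 Proof of Proposition 4.1

We use two classical facts. There is a semifield of order 16 that is not a field (Knuth, 1965). The projective plane over such a finite semifield has exactly one translation line and exactly one translation point, and they are incident (Hughes and Piper, 1973).

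Let $\Pi$ be the point–line incidence graph of this plane. It is connected and 17-regular, with $k=546$ nodes. Its automorphisms are the collineations and dualities of the plane. All of them fix the edge $f$ joining the translation point to the translation line. Put $\Lambda=\Pi-f$.

**Claim.** For every edge $e\ne f$ of $\Pi$:

1. $\Pi-e$ is not isomorphic to $\Lambda$.
2. In $\Pi-e-f$ with constant features, the non-edges $e$ and $f$ have the same signature.

For the first part, an isomorphism $\Pi-e\to\Pi-f$ would match the two nodes of degree 16 in each graph. It would thus be an automorphism of $\Pi$ taking $e$ to $f$, which is impossible.

For the second part, any two incident point–line pairs belong to a common triangle of the plane. So $e$ and $f$ lie on a hexagon of $\Pi$, whose nodes we label by $\mathbb Z_6$. Let $Y_a$ be the 15 neighbours of $a$ outside the hexagon. For $i\in\{0,1\}$, let $R_i$ be the remaining nodes on the same side of $\Pi$ as the hexagon nodes of parity $i$. The plane axioms give the following adjacencies.

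- A node of $Y_a$ is adjacent to $a$, to one node of $Y_{a+3}$, and to 15 nodes of $R_{a\bmod2}$.
- A node of $R_i$ is adjacent to one node of each $Y_a$ with $a\equiv i\pmod 2$, and to 14 nodes of $R_{1-i}$.

The sets $\{a\}$, $Y_a$ and $R_i$ thus form an equitable partition of $\Pi-e-f$. The reflection of the hexagon that exchanges $e$ and $f$ permutes these 14 cells and preserves their parameters. Merging each cell with its image gives an equitable partition in which $e$ and $f$ join the same cells. The stable partition is at least as coarse, which proves the claim.

Let $\pi$ be uniform over graphs made of $m=\lfloor n/k\rfloor$ disjoint copies of $\Lambda$ and isolated nodes. Call a move *critical* if the component containing its new edge is a monochromatic copy of $\Lambda$. Call it *fatal* if that component is isomorphic to some $\Pi-e$ with $e\ne f$. Such a component has as many nodes and edges as $\Lambda$ but is not isomorphic to it. No trajectory with a fatal move can therefore end in the support of $\pi$.

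By the claim, each critical move has a fatal move of equal probability that produces a component on the same $k$ nodes. Each fatal move is assigned in this way to at most $k^2$ critical moves. At every state, the probability of a fatal move is thus at least $k^{-2}$ times that of a critical move. The probability of making at least $r$ critical moves and no fatal one is at most $(1+k^{-2})^{-r}$. Fix a constant $r$ that makes this at most $1/4$.

Let $A$ be the event that the output lies in the support of $\pi$ and has at least $r$ monochromatic copies of $\Lambda$. The last edge of each such copy is a critical move, so every 1-WL policy gives $A$ probability at most $1/4$.

If $x\sim\pi$ is independent of $\gamma$, the number of monochromatic copies is $\mathrm{Bin}(m,q^{-545})$. Then $\Pr[A]\ge3/4$ once $mq^{-545}$ exceeds a suitable constant, and the error is at least $1/2$. This proves the lower bound. The upper bound $b_{\rm col}(n)=O(\log n)$ follows from Proposition 3.4. ∎

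### C.4 Proof of Proposition 4.2

Let $q_2$ be the least power of two with $q_2\ge512q_1^4L^5$. Then $b=\log(q_1q_2)=O(\log\log n)$.

Draw $\tau\sim\pi\otimes p_{\rm peel}$ and, independently, $(\alpha,\beta_0)\sim p_M$. Let $\mathcal G$ be the event that:

- $\alpha$ is good for $\tau$;
- every $\alpha$-class has at least $n/(2q_1)$ nodes;
- every value of $(\alpha,\beta_0)$ occurs at most $M=2n/(q_1q_2)$ times.

By Lemma B.1 and the Chernoff bound, $\mathcal G$ fails with probability $\delta=o(1)$, uniformly in $\pi$.

**Rearranging the features.** We show that, on $\mathcal G$, the values of $\beta_0$ can be permuted within the $\alpha$-classes to give a safe $\beta$.

Call a node *light* if it lies in at most $4q_1L$ lists. The lists have total size at most $nL$, so every $\alpha$-class has at least $n/(4q_1)$ light nodes. A light node shares a list with at most $4q_1L^2$ nodes, itself included. We can therefore greedily choose a set $I$ containing
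$$z=\big\lfloor n/(16q_1^3L^2)\big\rfloor$$
light nodes from each class, with no two in a common list. For large $n$,
$$\eta:=M/z\le64q_1^2L^2/q_2\le1/(8q_1^2L^3).$$

Regard the $\beta_0$-values in each $\alpha$-class as a pool of tokens. We distribute them in three stages.

*First*, visit the nodes $v\notin I$ in increasing order. Give $v$ a token from its pool, chosen uniformly among those whose value is not yet used on $F(v)$. At least $z$ tokens remain, and at most $LM\le z/2$ are excluded. Each value thus has conditional probability at most $2\eta$. A given list acquires a repeated value with probability at most $L^2\eta$.

Call a node of $I$ *hard* if some list containing it now has a repeated value. The expected number of hard nodes is at most
$$q_1z\cdot4q_1L\cdot L^2\eta\le z/2 .$$
Fix an outcome with at most $z/2$ hard nodes.

*Second*, give each hard node a token whose value is unused on all lists containing it. This is possible because more than $z/2$ tokens remain in its pool, and at most $4q_1L^2M\le z/2$ are excluded.

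*Third*, give the remaining tokens of each pool arbitrarily to the remaining nodes of its class.

Each list contains at most one node of $I$. If $F(v)$ contains one that is not hard, then $|F(v)|-|\beta(F(v))|\le1$. Otherwise the first two stages ensure that $\beta(v)$ occurs only once on $F(v)$, since $F(v)\subseteq[v]$. Hence $\beta$ is safe.

**Constructing the sampler.** Set $\gamma=(\alpha,\beta)$ on $\mathcal G$, and $\gamma=(\alpha,\beta_0)$ otherwise. Apply an independent uniform relabelling jointly to $\gamma$ and $\tau$. The histogram of the features has not changed, so now $\gamma\sim p_M$. The terminal graph still has law $\pi$.

Let $\mu$ be the resulting law of $(\gamma,\tau)$ conditioned on $\mathcal G$. It is relabelling-invariant. Its feature marginal is within $\delta$ of $p_M$, and its terminal marginal is within $\delta$ of $\pi$. By Corollary B.4, all of its moves lie in $\mathcal C_{\rm peel}$.

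Define the equivariant Markov policy
$$p^\star(a\mid\gamma,s)=\mu(\tau\text{ takes }a\text{ at }s\mid\gamma,\ \tau\text{ visits }s),$$
taking it to be uniform where the conditioning event is null. Fix $\gamma$ in the support of $\mu$. By induction on the number of edges, $p^\star$ visits every state and makes every move with the same probability as $\mu(\cdot\mid\gamma)$. It therefore has the same terminal law and never leaves $\mathcal C_{\rm peel}$.

By Lemmas B.5 and A.2, one 1-WL policy reproduces these terminal laws for all such $\gamma$. Drawing $\gamma$ from $p_M$ instead of $\mu$ adds error at most $\delta$. Hence $\mathrm{TV}(\mathbb E_\gamma m_F^{(\gamma)},\pi)\le2\delta=o(1)$. ∎

## D Related works

Random node features were studied by Sato et al. (2021) and shown to give universal GNNs by Abboud et al. (2021). Gonon et al. (2026) provide approximation rates. The closest lower bound we know is due to Nerem et al. (2026), who exhibit pairs of graphs that require $q=\Omega(n^{1/10})$ colours to be distinguished in one trial. Their construction combines hexagons and pairs of triangles through a parity, and the lower bound in Proposition 3.4 uses the same ingredients. These works concern functions of a given graph, so they involve neither a backward policy nor a mixing posterior.

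For GFlowNets, Silva et al. (2025) identified the 1-WL obstruction, and da Silva, Whitammer and Lahlou (2026) address it with path-dependent policies. Gritsaev et al. (2026) study how the generation order affects learning, and Younis et al. (2026) train mixtures with a learned soft assignment to components. Zhao et al. (2024) discuss the limits of equivariant graph generation and use a degree-based order. Peeling follows the smallest-last order of Matula and Beck (1983). The replacement of a trajectory law by a Markov one with the same edge flows is standard (Bengio et al., 2023).

We take the disparity graph, and the strategy of using randomness to make its components small, from Anastos et al. (2024), who analyse random edge perturbations of a single graph. Lemma A.1 is a small case of the structure theory of Arvind et al. (2017) and Kiefer et al. (2015), proved here for completeness. The main additional ingredient is Lemma B.3, which controls all states of a trajectory with only one short list per node.
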